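\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{theorem}
\usepackage{cite}
\usepackage{a4wide}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\dr}{\,\mathrm{d}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\dw}{\mathrm{dw}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

{\theorembodyfont{\itshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\itshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\itshape}\newtheorem{definition}[theorem]{Definition}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}
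\newenvironment{proof}{\emph{Proof:}}{~\hfill$\square$\medskip}

\title{\LARGE\bf On the Worst-Case Minimum Attention for Linear Systems: A Sharp $\sqrt{\log c}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This report determines how often a controller has to be executed, in the worst case, to retain the performance that it could deliver in continuous time. We consider linear plants $\dot x=Ax+Bu$ with full state information, unconstrained inputs and no disturbances. We assume only that $\|x(t)\|\le ce^{-\alpha t}\|x(0)\|$ can be achieved in continuous time, and that $\|A+\alpha I\|\le\sigma$ and $0\le\alpha\le\sigma$. The dimension, the matrix $B$ and the norm are arbitrary. For fixed $L>1$ and $c\to\infty$, the least `attention' (the inverse of the minimal interexecution time) with which a zero-order hold achieves the rate $\alpha$ and the gain $Lc$ for all such plants is
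\[
(1+o(1))\,\sigma\sqrt{\frac{\log c}{3\pi\log L}}.
\]
Periodic execution attains this value, and the lower bound holds for all state-dependent execution instants. We also show that every fixed period $h<\pi/\sigma$ preserves the rate with a gain that is polynomial in $c$. If the instants are instead imposed by a scheduler, as in anytime attention control, and a fixed small loss of rate is accepted, the worst-case attention is of the order $\sigma\log c$. Extended control Lyapunov functions based on the $\infty$-norm attain this second order.
\end{abstract}

\section{Introduction}\label{sec:intro}

Control tasks commonly share a processor or a network with other tasks, so that every execution has a cost. A basic question is therefore how often a controller must be executed if it is to perform almost as well as the best controller with unlimited resources. The question concerns the joint design of the inputs and the execution instants, and an answer requires a lower bound that holds for every control law.

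Most of the literature provides sufficient conditions. Event-triggered and self-triggered control, see, e.g., \cite{tab,maz}, and the bounds on the allowable sampling interval in \cite{nes,mir}, start from a given feedback law. Synthesis conditions for aperiodic sampling, see, e.g., \cite{bri,het}, search over a given class of controllers and Lyapunov functions. Another line of work studies the limits of sampling itself. Nonpathological sampling preserves stabilisability \cite{kal}, and stabilisability under periodic sampling is characterised in \cite{liu} by observability inequalities. For a fixed plant and a quadratic cost, the effect of sampling on the optimal cost is analysed in \cite{mel,che,bin}. These results do not say what sampling costs uniformly over plants that may be of high order and poorly controllable.

Minimum attention control (MAC) was introduced in \cite{bro}. In \cite{ant}, attention is taken to be the inverse of the interexecution time, and the companion problem of anytime attention control (AAC) is posed, in which a scheduler dictates the execution instants. Our starting point is the work of Donkers, Tabuada and Heemels \cite{don}. They treat both problems for linear plants, express performance by a convergence rate $\alpha$ and a gain $c$, and obtain linear programs by means of extended control Lyapunov functions (eCLFs). The interexecution time that they guarantee depends on an auxiliary feedback matrix and on its Lyapunov function. How much attention a given performance really requires is left open.

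In this report, we answer this question in the worst case over all linear plants that satisfy $\|A+\alpha I\|\le\sigma$, where $0\le\alpha\le\sigma$, and that can achieve the performance $(\alpha,c)$ in continuous time. The state is measured, and the inputs are not constrained. The main result, Theorem~\ref{th:main}, states that interexecution times of at least $h$ multiply the gain, in the worst case, by
\begin{equation}\label{eq:intro}
(1+o(1))\exp\Big(\frac{(\sigma h)^2\log c}{3\pi}\Big)
\end{equation}
when $c\to\infty$ and $(\sigma h)^2\log c$ has a positive limit. The required attention thus grows only like $\sqrt{\log c}$, whatever the dimension and the matrix $B$. Theorem~\ref{th:nyq} complements this by a polynomial bound on the gain for every period below the Nyquist limit $\pi/\sigma$. For AAC with a fixed small loss of rate, Theorem~\ref{th:aac} shows that the worst-case attention is of the order $\sigma\log c$, also when a fixed number of intervals is announced in advance. Measured in units of $\sigma$, handing the timing to a scheduler therefore squares the order of the attention. To our knowledge, neither order of growth was known before.

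The proofs use several existing ideas. The upper bound in \eqref{eq:intro} rests on an anti-aliasing filter that is an outer function, and on a Poisson-integral tradeoff of the kind studied in \cite{fre}. The lower bound combines a Blaschke product estimate in the manner of Newman \cite{new} with Ingham's inequality \cite{ing}. It is akin to the square-root threshold for polynomials sampled on a uniform grid \cite{cop}. The AAC law adapts the noise-shaping filters that G\"unt\"urk \cite{gun} designed for one-bit quantisation, and closes the loop by a small-gain argument as in \cite{mir}. The AAC lower bound uses a zero-counting argument from \cite{bek}.

Section~\ref{sec:problem} defines the worst-case attention. Section~\ref{sec:upper} constructs the periodic controllers, and Section~\ref{sec:lower} gives the matching lower bound and the main theorem. AAC and eCLFs are the subject of Section~\ref{sec:aac}. Sections~\ref{sec:ex} and~\ref{sec:concl} contain examples and conclusions. The proofs are collected in Appendix~\ref{sec:app}.

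\subsection{Nomenclature}

The state space carries an arbitrary norm $\|\cdot\|$, and matrices carry the induced norm. The norm is extended to complex vectors by $\|x+iy\|:=\max_\phi\|x\cos\phi-y\sin\phi\|$, which leaves the norms of real matrices unchanged. The range of $B$ is $\im B$. For functions of time, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the $L^1$ and $L^\infty$ norms, $*$ is convolution, and $\hat f(s):=\int e^{-st}f(t)\dr t$. Functions on $\Real_+:=[0,\infty)$ are extended by zero. For a function $m$ of the frequency $\omega\in\Real$, we write $\check m(t):=\frac1{2\pi}\int e^{i\omega t}m(\omega)\dr\omega$ and $[m](\omega):=\|m(\omega)\|+\|m'(\omega)\|+\|m''(\omega)\|$. Two integrations by parts give, in any norm,
\begin{equation}\label{eq:F}
\|\check m(t)\|\le\frac1{1+t^2}\int[m]\dr\omega .
\end{equation}
Finally, $\jb{\omega}:=1+|\omega|$, and a \emph{mollifier} is a smooth probability density with compact support in $(0,\infty)$.

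\section{Problem Formulation}\label{sec:problem}

A \emph{plant} consists of a norm on $\Real^{n_x}$ and a system
\begin{equation}\label{eq:plant}
\dot x=Ax+Bu,\qquad x\in\Real^{n_x},\quad u\in\Real^{n_u}.
\end{equation}
With a zero-order hold (ZOH), $u(t)=u_k$ for $t\in[t_k,t_{k+1})$, where $0=t_0<t_1<\dots$ are the execution instants. These have no finite accumulation point. If there are finitely many, the last input is held forever. As in \cite{don}, a control law \emph{achieves} $(\alpha,c)$ if all closed-loop solutions satisfy
\begin{equation}\label{eq:perf}
\|x(t)\|\le ce^{-\alpha t}\|x(0)\|\quad\text{for all }t\in\Real_+ .
\end{equation}
The numbers $\sigma>0$ and $\alpha\in[0,\sigma]$ are fixed throughout.

\begin{definition}
For $c\ge1$, the class $\Pcal(c)$ consists of all plants, of any dimensions and with any norm, such that $\|A+\alpha I\|\le\sigma$ and every initial state admits a locally integrable input for which \eqref{eq:perf} holds.
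\end{definition}

Any plant that can achieve $(\alpha,c)$ by some control law, linear or not, is covered by taking $\sigma=\|A\|+\alpha$. For a given plant and $h>0$, we define the optimal gains $c_\dw(h)$ and $c_\per(h)$ as
\begin{equation}\label{eq:gain}
\sup_{\|x(0)\|=1}\ \inf_u\ \sup_{t\ge0}\ e^{\alpha t}\|x(t)\| .
\end{equation}
For $c_\dw(h)$, the infimum is over all ZOH inputs with \emph{dwell time} $h$, i.e., with $t_{k+1}-t_k\ge h$ for all $k$. For $c_\per(h)$, it is over those with $t_k=kh$. Thus $c_\dw(h)\le c_\per(h)$, and no event-triggered, self-triggered or other ZOH law with interexecution times of at least $h$ has a gain below $c_\dw(h)$. Although \eqref{eq:gain} is an open-loop quantity, $c_\per(h)$ is achieved by a set-valued feedback of the form used in \cite{don}.

\begin{lemma}\label{th:feedback}
If $c_\per(h)<\infty$, there are nonempty sets $F_{\mathrm{MAC}}(x)\subseteq\Real^{n_u}$ such that the law $u_k\in F_{\mathrm{MAC}}(x(t_k))$, $t_{k+1}=t_k+h$, achieves $(\alpha,c_\per(h))$.
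\end{lemma}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The worst-case losses caused by sampling are
\[
L_\dw(c,h):=\sup_{\Pcal(c)}\frac{c_\dw(h)}{c},\qquad L_\per(c,h):=\sup_{\Pcal(c)}\frac{c_\per(h)}{c}.
\]
When a scheduler supplies an infinite sequence of execution instants, we say that a controller has \emph{look-ahead} $N$ if $u_k$ is a function of $x(0)$ and $t_0,\dots,t_{k+N}$. The AAC setting of \cite{ant,don} is $N=1$. For $N=0$, the controller does not know how long its input will be held. Given an acceptable loss $L>1$, we study two problems.

\begin{itemize}
\item The worst-case MAC problem: \emph{Determine $a_{\mathrm{MAC}}(c,L):=\inf\{1/h\mid L_\dw(c,h)\le L\}$.}
\item The worst-case AAC problem: \emph{Given $N$ and $\eta\in(0,\alpha]$, determine the infimum $a_{\mathrm{AAC}}(c,L)$ of the numbers $1/h$ for which every plant in $\Pcal(c)$ has a controller with look-ahead $N$ that achieves $(\alpha-\eta,Lc)$ under all schedules with $t_{k+1}-t_k\le h$.}
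\end{itemize}

Rescaling time reduces both problems to $\sigma=1$. We state the theorems for general $\sigma$, and take $\sigma=1$ in all constructions, lemmas and proofs below. We also use \emph{weighted coordinates}, in which $e^{\alpha t}x(t)$ is renamed $x(t)$, so that
\begin{equation}\label{eq:weighted}
\dot x=\Ab x+b,\qquad \Ab:=A+\alpha I,\quad\|\Ab\|\le1,\quad b(t):=e^{\alpha t}Bu(t)\in\im B .
\end{equation}
In these coordinates, \eqref{eq:perf} reads $\|x\|_\infty\le c\|x(0)\|$.

\section{Bounding the Attention using Anti-Aliasing Filters}\label{sec:upper}

In this section, we convert continuous-time trajectories into ZOH trajectories. Sampling an input with period $h$ folds the frequency bands around the nonzero multiples of $\Omega:=2\pi/h$ onto the band $[-1,1]$ that is relevant to the plant. The trajectory has size $c$, whereas the initial state has size one, so these bands should be attenuated by a factor of about $c$ before sampling. A causal filter that does this delays the low frequencies. If it attenuates only the narrow alias bands, the delay is about $\tau=h^2\log c/(3\pi)$, and this costs a factor $e^\tau$ in the gain.

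\subsection{The Filter}

Let $\delta\in(0,\frac14]$, $\nu\ge4$, $r\ge1$ and $h\le\pi/(1+4\delta)$. Fix an even smooth function $\psi:\Real\to[0,1]$ that equals one on $[-1-2\delta,1+2\delta]$ and is supported in $(-1-3\delta,1+3\delta)$. Put
\begin{equation}\label{eq:W}
\Psi(y):=\sum_{l\ne0}\psi(y-l\Omega),\qquad W(s):=\frac1\pi\int_0^\infty\frac{2s\,\Psi(y)}{s^2+y^2}\dr y .
\end{equation}
In the right half-plane, $\re W$ is the Poisson integral of $\Psi$. The function $W$ is also analytic and odd on the disc $|s|\le1+4\delta$. The hold is described by $p(t):=e^{\alpha t}/h$ for $t\in[0,h)$ and $p(t):=0$ otherwise. We define
\[
K(s):=(1+s/\nu)^{-9}e^{-rW(s)},\qquad G(s):=(1+s/\nu)^{-1}\hat p(s)K(s),
\]
and let $g$ be the real causal kernel with $\hat g=G$. The zeros of $\hat p$ are $\alpha+il\Omega$, $l\ne0$, so that $1/G$ is analytic on the disc just mentioned. Finally, set
\[
J:=\int\jb{\omega}^3[K(i\,\cdot)](\omega)\dr\omega,\qquad\Gamma:=\max_{|s|\le1+3\delta}|1/G(s)|,\qquad\Gamma_A:=\|G(\Ab)^{-1}\| .
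\]

\begin{lemma}\label{th:convert}
There is a constant $C$, depending only on $\delta$ and $\nu$, such that every plant in $\Pcal(c)$ with $\epsilon:=Cr^2e^{-r/2}c\,\Gamma_A<1$ satisfies
\[
c_\per(h)\le\frac{\big(\|g\|_1+Ch^2J+Cr^2e^{-r}\big)c\,\Gamma_A+C\Gamma}{1-\epsilon}.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Sampling up to the Nyquist Limit}

For $0<h<\pi$, let $E:=\bigcup_{l\ne0}[l\Omega-1,l\Omega+1]$ and
\begin{equation}\label{eq:theta}
\varpi(h):=\max_{|s|\le1,\ \re s\ge0}\ \frac1\pi\int_E\frac{\re s}{|s-iy|^2}\dr y,\qquad\theta(h):=\frac1{1-2\varpi(h)} .
\end{equation}
Seen from a point of the half-disc with $\re s>0$, the segment $[-i,i]$ has harmonic measure at least $\frac12$. The set $E$ is disjoint from $[-1,1]$, and their union misses a set of positive measure. Hence $\varpi(h)<\frac12$. Expanding the integrand gives $\theta(h)=1+h^2/(3\pi)+O(h^4)$.

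\begin{theorem}\label{th:nyq}
Let $\sigma h<\pi$ and $\varepsilon>0$. There is a constant $C$, depending only on $\sigma h$ and $\varepsilon$, such that
\[
c_\per(h)\le C\,c^{\,\theta(\sigma h)+\varepsilon}
\]
for all $c\ge1$ and all plants in $\Pcal(c)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

The threshold $\pi$ cannot be increased, as Section~\ref{sec:ex} shows. We do not claim that the exponent $\theta$ is optimal for fixed $h$.

\section{Obtaining a Matching Lower Bound}\label{sec:lower}

We now construct plants for which every input with dwell time $h$ suffers the same delay as the filter above.

\subsection{A Family of Worst-Case Plants}

Fix $\rho\in[\frac12,1)$ and $\delta\in(0,1)$. For large $c$, let
\[
n:=\Big\lfloor\frac{2\log c}{(1+\delta)\pi^2}\Big\rfloor,\qquad\lambda_j:=\rho\Big(\frac1{\cosh(j/n)}+i\tanh(j/n)\Big),\quad|j|\le n\log n .
\]
These points lie on a semicircle of radius $\rho$, and $\lambda_0=\rho$. Define
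\begin{equation}\label{eq:m}
m_\star:=\inf\big\{\|w\|_\infty\ \big|\ w\in L^\infty(\Real_+,\Real),\ \hat w(\rho)=1,\ \hat w(\lambda_j)=0\text{ for }j\ne0\big\},
\end{equation}
and put $\varepsilon_0:=(1+\delta)m_\star/c$ and $\varepsilon_j:=n^{-2}$ for $j\ne0$. The plant is
\begin{equation}\label{eq:worst}
\dot w=-\alpha w+u,\qquad\dot\xi_j=(\lambda_j-\alpha)\xi_j+\varepsilon_jw,\quad|j|\le n\log n,
\end{equation}
on the real space of states with $w\in\Real$ and $\xi_{-j}=\overline{\xi_j}$. The norm is $\max\{|w|,\max_j|\xi_j|\}$. We also need
\[
\Pi(s):=\prod_{j\ne0}\frac{s-\lambda_j}{s+\overline{\lambda_j}},\qquad\Lambda:=\sum_{j\ne0}\re\lambda_j=(1+o(1))\pi\rho n,
\]
where the last equality is a Riemann sum for $\int\mathrm{d}y/\cosh y=\pi$.

\begin{lemma}\label{th:plant}
For all sufficiently large $c$, the single-input plant \eqref{eq:worst} belongs to $\Pcal(c)$, and $0<m_\star\le2/\Pi(\rho)$.
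\end{lemma}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

To correct the mode $\xi_0$ without exciting the other modes, the weighted signal $w$ must be the output of the all-pass filter $\Pi$. The next lemma says that a dwell time prevents the input $q$ of this filter from having any low-frequency content before the time $\Lambda h^2/6$.

\begin{lemma}\label{th:delay}
Let $c\to\infty$ and $h^2\log c\to\gamma\in(0,\infty)$, so that
\[
\frac{\Lambda h^2}6\to\tau:=\frac{\rho\gamma}{3\pi(1+\delta)} .
\]
Let $\dot w=e^{\alpha t}u$ and $w(0)=0$, where $u$ is a ZOH input with dwell time $h$. Suppose that $\|w\|_\infty\le1$ and that $\hat w(\lambda_j)=0$ for all $j\ne0$. Then $\hat w=\Pi\hat q$ for a bounded real function $q$ on $\Real_+$. Moreover, for every fixed mollifier $\varphi$, every $\tau_1\in(0,\tau)$ and every $\ell\in\Nat$,
\[
\sup_{t\le\tau_1}|(\varphi*q)(t)|=O(n^{-\ell}),
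\]
uniformly over all such inputs $u$.
\end{lemma}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\subsection{Solving the Worst-Case MAC Problem}

Lemmas~\ref{th:convert} and~\ref{th:delay} lead to the same constant, which gives our main result.

\begin{theorem}\label{th:main}
Let $\sigma>0$ and $0\le\alpha\le\sigma$. If $c\to\infty$ and $(\sigma h)^2\log c\to\gamma\in(0,\infty)$, then
\begin{equation}\label{eq:limit}
\lim L_\dw(c,h)=\lim L_\per(c,h)=e^{\gamma/(3\pi)} .
\end{equation}
Consequently, for every fixed $L>1$,
\begin{equation}\label{eq:law}
a_{\mathrm{MAC}}(c,L)=(1+o(1))\,\sigma\sqrt{\frac{\log c}{3\pi\log L}}\qquad\text{as }c\to\infty .
\end{equation}
Both statements remain true if $\Pcal(c)$ is restricted to single-input plants.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

No convergence rate is given up in this theorem. State-dependent timing may help for a particular plant, but \eqref{eq:limit} shows that it does not improve the worst case, not even in the leading constant.

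\section{Solving the Worst-Case AAC Problem}\label{sec:aac}

When the execution instants are not known in advance, there are no fixed alias bands to suppress. We then treat the hold error as a disturbance that is known once it has occurred, and cancel its effect by later inputs. A noise-shaping filter of order $r$ leaves a residual that is exponentially small in $r$, and it needs an attention proportional to $r$. The choice $r\approx\log c$ turns out to be of the optimal order.

\begin{theorem}\label{th:aac}
There are absolute constants $\kappa,\kappa'>0$ such that the following holds whenever $0<\eta\le\alpha\le\sigma$ and $\eta\le\sigma/8$.
\begin{enumerate}
\item[(i)] Let $L>1$, let $c$ exceed a constant depending only on $L$, and let $\sigma h\le\kappa/\log(c\sigma/\eta)$. Then every plant in $\Pcal(c)$ has a controller with look-ahead $0$ that achieves $(\alpha-\eta,Lc)$ under all schedules with $t_{k+1}-t_k\le h$.
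\item[(ii)] Let $N\ge1$, let $c$ exceed a constant depending only on $N$, and let $\sigma h=\kappa'N/\log c$. Then $\Pcal(c)$ contains a single-input plant for which no controller with look-ahead $N$ achieves $(\alpha-\eta,c')$, for any finite $c'$, under all schedules with $t_{k+1}-t_k\in\{2h/3,h\}$.
\end{enumerate}
In particular, for fixed $L$, $N$ and $\eta/\sigma$, the attention $a_{\mathrm{AAC}}(c,L)$ is of the exact order $\sigma\log c$ as $c\to\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

This result also shows what the method of \cite{don} can achieve. Recall that $V$ is an eCLF for a rate $\alpha'>0$ and a finite set $\Hcal\subset(0,\infty)$ if there are $\underline a,\overline a,\beta>0$ with $\underline a\|x\|\le V(x)\le\overline a\|x\|$ such that every $x$ admits an input $u$ with $\|u\|\le\beta\|x\|$ and
\[
V\Big(e^{A\hbar}x+\int_0^\hbar e^{As}\dr s\,Bu\Big)\le e^{-\alpha'\hbar}V(x)\quad\text{for all }\hbar\in\Hcal .
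\]
(The definition in \cite{don} also allows powers of such functions.) Given an eCLF of the form $V(x)=\|Px\|_\infty$, the linear programs of \cite{don} for this rate and this set are feasible at every state.

\begin{theorem}\label{th:eclf}
Let $0<\eta<\alpha\le\sigma$, $\eta\le\sigma/8$ and $L>1$, and let $c$ exceed a constant depending only on $L$.
\begin{enumerate}
\item[(i)] If $\sigma\max\Hcal\le\kappa/\log(2c\sigma/\eta)$, then every plant in $\Pcal(c)$ has an eCLF $V(x)=\|Px\|_\infty$ for the rate $\alpha-\eta$ and the set $\Hcal$, with $\overline a/\underline a\le Lc$.
\item[(ii)] If $\Hcal$ contains $2h/3$ and $h$, where $\sigma h=\kappa'/\log c$, then some plant in $\Pcal(c)$ has no eCLF for the rate $\alpha-\eta$ and the set $\Hcal$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{sec:app}.
\end{proof}

\begin{remark}
By (i), eCLFs attain the optimal order for AAC, although we give no bound on $\beta$ or on the number of rows of $P$. The situation for MAC is different. If the MAC law of \cite{don} returns an interexecution time of at least $h$ at every state, then its function $V$ is an eCLF for $\Hcal\cap(0,h]$. For the plant and the sets $\Hcal$ in (ii), that law therefore needs an attention above $\sigma\log c/\kappa'$ at some state, however $V$ is chosen. By Theorem~\ref{th:main}, the order $\sigma\sqrt{\log c}$ is enough.
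\end{remark}

\section{Illustrative Examples}\label{sec:ex}

\subsection{Sampling below the Nyquist Limit}

For $h\le\pi/2$, the exponent in \eqref{eq:theta} has a closed form. By the maximum principle, it suffices to consider $s=e^{i\phi}$. The points $\pm y$ then contribute $2(1+y^2)\cos\phi/((y^2-1)^2+4y^2\cos^2\phi)$ to the integrand. This increases with $\cos\phi$ because $y\ge3$, so the maximum is at $s=1$. The map $s\mapsto e^{-sh}$ shows that the harmonic measure of $E\cup[-1,1]$ at $s=1$ is $\frac2\pi\arctan\big(\tan(h/2)/\tanh(h/2)\big)$, of which $[-1,1]$ accounts for $\frac12$. Hence
\[
\theta(h)=\frac{\pi}{4\arctan\big(\tanh(h/2)/\tan(h/2)\big)} .
\]
Thus one execution per time unit $1/\sigma$ gives a gain $O(c^{1.12})$, and sampling at twice the Nyquist rate gives $O(c^{1.36})$. The implied constants are the same for all plants in $\Pcal(c)$.

\subsection{Sampling beyond the Nyquist Limit}

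For $\sigma h>\pi$, classical pathological sampling \cite{kal} rules out any bound. Take the Euclidean norm and
\[
A+\alpha I=\begin{bmatrix}\varepsilon&\pi/h\\-\pi/h&\varepsilon\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},
\]
with $\varepsilon>0$ so small that $\|A+\alpha I\|\le\sigma$. The plant is controllable, so it belongs to some $\Pcal(c)$. However, $e^{Ah}=-e^{(\varepsilon-\alpha)h}I$. At the instants $kh$, the component of the state orthogonal to $\int_0^he^{As}\dr s\,B$ is therefore unaffected by the input, and $c_\per(h)=\infty$.

\section{Conclusion}\label{sec:concl}

We have determined the worst-case attention that linear plants with unconstrained inputs and full state information need in order to retain a large continuous-time gain $c$ up to a fixed factor $L$. If the controller chooses the execution instants, it is asymptotic to $\sigma\sqrt{\log c/(3\pi\log L)}$. If a scheduler chooses them, with fixed look-ahead and a fixed small loss of rate, it is of the order $\sigma\log c$. Neither law involves the dimension or the input matrix. The optimal exponent for a fixed period, the sharp constant for AAC, and the effect of input constraints remain open.

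\appendix

\section{Proofs of Theorems and Lemmas}\label{sec:app}

We use twice that the $h$-periodic ZOH trajectories on a bounded time interval form a finite-dimensional space. In particular, this space is closed, and its bounded sequences have uniformly convergent subsequences.

\paragraph{Proof of Lemma \ref{th:feedback}:}
Let $V(x(0))$ be the infimum in \eqref{eq:gain} over periodic inputs, so that $V(x)\le c_\per(h)\|x\|$. A diagonal argument shows that the infimum is attained. Let $F_{\mathrm{MAC}}(x)$ be the set of first values of minimising inputs. Any such value gives $\|x(t)\|\le e^{-\alpha t}V(x(0))$ on $[0,h]$, and the tail of the minimiser shows that $V(x(h))\le e^{-\alpha h}V(x(0))$. Induction over $k$ gives the claim.\eop

\paragraph{Proof of Lemma \ref{th:convert}:}
We use the coordinates \eqref{eq:weighted}, and $C$ denotes constants that depend only on $\delta$ and $\nu$. Let $\varrho:=1+2\delta$ and $D_+:=\{s\mid|s|\le\varrho,\ \re s\ge0\}$.

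The function $W_1(s):=\frac1\pi\int\psi(y)(s-iy)^{-1}\dr y$ is smooth on the closed right half-plane, and its $j$-th derivative is $O((1+|s|)^{-j-1})$. Since $W'(s)=\sum_{l\ne0}W_1'(s-il\Omega)$, we have $|W'|+|W''|\le C$ there. Also, $\re W\ge0$ and $\re W(i\omega)=\Psi(\omega)$. A diameter has harmonic measure at least $\frac12$ in its half-disc, so
\begin{equation}\label{eq:half}
\re W\ge\tfrac12\quad\text{on }il\Omega+D_+,\quad l\ne0 .
\end{equation}

\emph{Step 1: filtering a trajectory.} Fix $x_0$ and put $\xi:=G(\Ab)^{-1}x_0$. Let $(x,b)$ solve \eqref{eq:weighted} with $x(0)=\xi$ and $\|x\|_\infty\le c\|\xi\|$. With $e_\nu(t):=\nu e^{-\nu t}$ on $\Real_+$, the function
\[
f:=e_\nu*b=\nu(x-e_\nu*x)-\Ab(e_\nu*x)-e_\nu\xi
\]
vanishes for $t<0$, takes values in $\im B$, and satisfies $\|f\|_\infty\le Cc\|\xi\|$.

Let the matrix function $y$ solve $\dot y=\Ab y-gG(\Ab)^{-1}$ with $y(0)=I$. Then
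\[
\hat y(s)=(sI-\Ab)^{-1}\big(I-G(s)G(\Ab)^{-1}\big).
\]
This is analytic in the whole right half-plane, because for $|s|\le\varrho$ it equals
\[
\frac{G(s)}{2\pi i}\oint_{|z|=1+3\delta}\frac{(zI-\Ab)^{-1}}{G(z)(z-s)}\dr z .
\]
Cauchy's formula gives $\Gamma_A\le C\Gamma$, and $\Gamma\ge1/G(0)\ge e^{-\pi}$. Using the integral for $|s|\le\varrho$ and the first expression for $|s|\ge\varrho$, we obtain $\|\hat y(s)-(s+1)^{-1}I\|\le C\Gamma(1+|s|)^{-2}$ for $\re s\ge0$. Inversion along the imaginary axis yields $\|y\|_\infty\le C\Gamma$.

Let $g_0$ be the kernel of $\hat pK$, so that $g=g_0*e_\nu$. On $\Real_+$, the function $x^0:=g*x+yx_0$ satisfies
\begin{equation}\label{eq:x0}
\dot x^0=\Ab x^0+g_0*f,\qquad x^0(0)=x_0,\qquad\|x^0\|_\infty\le\|g\|_1c\|\xi\|+C\Gamma\|x_0\| .
\end{equation}

\emph{Step 2: sampling.} Fix an even smooth function $\chi:\Real\to[0,1]$ that equals one on $[-1-\delta,1+\delta]$ and is supported in $(-\varrho,\varrho)$. Define
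\[
m(\omega):=K(i\omega)\Big(1-\sum_{j\ne0}\chi(\omega-j\Omega)\Big),\qquad\tilde f:=\check m*f .
\]
The function $\tilde f$ is real, bounded and twice continuously differentiable, and it takes values in $\im B$. Hence
\[
\tilde b(t):=e^{\alpha(t-kh)}\tilde f(kh),\qquad t\in[kh,(k+1)h),\quad k\in\mathbb Z,
\]
corresponds to a periodic ZOH input. The Fourier series of the Dirac comb gives $\tilde b=\sum_lp*(e^{il\Omega\,\cdot}\tilde f)$ in the sense of distributions. The $l$-th term is obtained by applying the Fourier multiplier $\hat p(i\omega)m(\omega-l\Omega)$ to $f_l(t):=e^{il\Omega t}f(t)$. With
\[
E_l(s):=\hat p(s)K(s-il\Omega),\qquad R_l(\omega):=E_l(i\omega)\sum_{j\notin\{0,l\}}\chi(\omega-j\Omega),
\]
this multiplier is $E_0(i\omega)-R_0(\omega)$ for $l=0$, and $(1-\chi(\omega))E_l(i\omega)-R_l(\omega)$ for $l\ne0$. Set
\[
M_l(\omega):=(1-\chi(\omega))E_l(i\omega)(i\omega I-\Ab)^{-1},\qquad N_l(\omega):=R_l(\omega)(i\omega I-\Ab)^{-1},
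\]
both of which are understood to vanish for $|\omega|\le1+\delta$, and let
\[
z:=\sum_{l\ne0}\check M_l*f_l-\sum_{l}\check N_l*f_l .
\]
Step 3 shows that these series converge uniformly on $\Real$. Since $E_0=\hat g_0$, it follows that $z$ is continuous and $\dot z=\Ab z+\tilde b-g_0*f$. By \eqref{eq:x0}, $\tilde x:=x^0+\re z$ is a trajectory on $\Real_+$ with the ZOH input $\tilde b$.

\emph{Step 3: estimating $z$.} We have $\hat p(i\omega)=h^{-1}(1-e^{\alpha h-i\omega h})/(i\omega-\alpha)$. The factor $h^{-1}(1-e^{\alpha h-i\omega h})$ is $\Omega$-periodic. Its value at zero and its first two derivatives are bounded by $C$. For $|\omega|\ge1+\delta$ and all $l$, it follows that
\[
[\hat p(i\,\cdot)](\omega)\le C\frac{\jb{\omega-l\Omega}}{\jb{\omega}},\qquad[(i\,\cdot\,I-\Ab)^{-1}](\omega)\le\frac C{\jb{\omega}} .
\]
On the support of $R_l$, we have $\Psi(\omega-l\Omega)=1$, and thus $[K(i\,\cdot)](\omega-l\Omega)\le Cr^2e^{-r}\jb{\omega-l\Omega}^{-9}$. Together with $|l|\Omega\le\jb{\omega}\jb{\omega-l\Omega}$, these bounds give
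\begin{equation}\label{eq:MN}
\int[M_l]\dr\omega\le\frac{Ch^2J}{l^2}\quad(l\ne0),\qquad\int[N_l]\dr\omega\le\frac{Cr^2e^{-r}}{1+l^2} .
\end{equation}
By \eqref{eq:F}, the series converge uniformly, and
\begin{equation}\label{eq:z}
\|z\|_\infty\le C(h^2J+r^2e^{-r})\,c\|\xi\| .
\end{equation}

The value $z(0)$ is much smaller than this. Let $l\ne0$ and $t\le0$, and write
\[
(1+t^2)\check M_l(t)=\frac1{2\pi}\int e^{i\omega t}(M_l-M_l'')(\omega)\dr\omega .
\]
For $|\omega|\ge\varrho$, the integrand is the value at $s=i\omega$ of $e^{st}(\Phi+\Phi'')(s)$, where $\Phi(s):=E_l(s)(sI-\Ab)^{-1}$. This function is analytic for $\re s>0$, $|s|>1$, is continuous up to the imaginary axis, and is $O(|s|^{-2})$ because $t\le0$. By Cauchy's theorem, the integral over $|\omega|\ge\varrho$ can be replaced by an integral over the semicircle that bounds $D_+$. Only values of $E_l$, $E_l'$ and $E_l''$ on $D_+$ then remain, and these are at most $Cr^2e^{-r/2}l^{-2}$ in modulus by \eqref{eq:half}. Therefore
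\[
\|\check M_l(t)\|\le\frac{Cr^2e^{-r/2}}{l^2(1+t^2)},\qquad t\le0 .
\]
Since $f_l$ vanishes for negative times, $(\check M_l*f_l)(0)$ involves only these values of $\check M_l$. With the second bound in \eqref{eq:MN}, we arrive at
\begin{equation}\label{eq:z0}
\|\tilde x(0)-x_0\|\le\|z(0)\|\le Cr^2e^{-r/2}c\|\xi\|\le\epsilon\|x_0\| .
\end{equation}

\emph{Step 4: correcting the initial state.} Apply the construction to $x_0-\tilde x(0)$, then to the new error, and so on. By \eqref{eq:z0}, the errors decrease geometrically with ratio $\epsilon$. The sum of the trajectories converges uniformly to a periodic ZOH trajectory that starts at $x_0$. The claimed bound follows from \eqref{eq:x0}, \eqref{eq:z} and $\|\xi\|\le\Gamma_A\|x_0\|$.\eop

\paragraph{Proof of Theorem \ref{th:nyq}:}
Take $\nu=4$ and let $\varpi_\delta:=\max_{|s|\le1+3\delta}\re W(s)$. Since $W$ is odd, the maximum is attained in the right half of the disc. As $\delta\to0$, the function $W$ converges uniformly near the closed unit disc to the function obtained by replacing $\Psi$ with the indicator of $E$. Hence $\varpi_\delta\to\varpi(h)$. Fix a small $\delta$ with $h\le\pi/(1+4\delta)$ and $\varpi_\delta<\frac12$.

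The bounds on $W$ and \eqref{eq:F} give $\|g\|_1+J\le Cr^2$, and we have $\Gamma_A\le C\Gamma\le Ce^{r\varpi_\delta}$. Choose $r:=(1+\delta)\log c/(\frac12-\varpi_\delta)$. Then $\epsilon\le Cr^2c^{-\delta}\le\frac12$ for large $c$, and Lemma~\ref{th:convert} yields
\[
c_\per(h)\le Cr^2c^{\,1+(1+\delta)\varpi_\delta/(1/2-\varpi_\delta)} .
\]
The exponent tends to $\theta(h)$ as $\delta\to0$, and $r^2=O(\log^2c)$. Smaller values of $c$ are covered by enlarging $C$, since the classes $\Pcal(c)$ increase with $c$.\eop

\paragraph{Proof of Lemma \ref{th:plant}:}
A direct computation gives
\[
\Big|\frac{\lambda_j-\lambda_k}{\lambda_j+\overline{\lambda_k}}\Big|=\tanh\frac{|j-k|}{2n} .
\]
Let $\Pi_j(s):=\prod_{k\ne j}(s-\lambda_k)/(s+\overline{\lambda_k})$, so that $\Pi_0=\Pi$. The function $\log\coth(y/2)$ is decreasing and has integral $\pi^2/4$ over $(0,\infty)$. Hence
\[
|\Pi_j(\lambda_j)|\ge\prod_{k\ge1}\tanh^2\frac k{2n}\ge e^{-n\pi^2/2}\ge c^{-1/(1+\delta)} .
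\]
Define $w_j$ on $\Real_+$ by
\[
\hat w_j(s):=\frac{\Pi_j(s)(1+\lambda_j)^2}{\Pi_j(\lambda_j)(1+s)^2} .
\]
Then $w_j$ is smooth, $w_j(0)=0$, $\hat w_j(\lambda_j)=1$, and $\hat w_j(\lambda_k)=0$ for $k\ne j$. Fourier inversion gives $\|w_j\|_\infty\le2/|\Pi_j(\lambda_j)|$. By symmetry, $w_{-j}=\overline{w_j}$ and $\Pi(\rho)>0$. It follows that $m_\star\le2/\Pi(\rho)\le2c^{1/(1+\delta)}$, while $m_\star\ge\rho$ is immediate from \eqref{eq:m}. For large $c$, we thus have $0<\varepsilon_0\le n^{-2}$ and $\|\Ab\|\le\rho+n^{-2}\le1$.

In weighted coordinates, $\dot w=e^{\alpha t}u$ and $\dot\xi_j=\lambda_j\xi_j+\varepsilon_jw$, so any smooth real $w$ can be generated. For bounded $w$, the state is bounded if and only if
\begin{equation}\label{eq:interp}
\varepsilon_j\hat w(\lambda_j)=-\xi_j(0)\quad\text{for all }j .
\end{equation}
In that case, $\xi_j(t)=-\varepsilon_j\int_0^\infty e^{-\lambda_js}w(t+s)\dr s$. Since $\re\lambda_j\ge\rho/n$, this gives $|\xi_j(t)|\le\|w\|_\infty$.

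By convolving a near-minimiser of \eqref{eq:m} with a narrow mollifier and renormalising, we obtain a smooth $w_\star$ that is feasible in \eqref{eq:m} and has $w_\star(0)=0$ and $\|w_\star\|_\infty\le(1+\delta/2)m_\star$. Given an initial state of norm one, put $a_j:=-\xi_j(0)/\varepsilon_j-w(0)/(1+\lambda_j)$ and
\[
w(t):=w(0)e^{-t}+a_0w_\star(t)+\sum_{j\ne0}a_jw_j(t).
\]
This function is real and satisfies \eqref{eq:interp}. For large $c$,
\[
\|w\|_\infty\le\frac{1+\delta/2}{1+\delta}\,c+O\big(n^4c^{1/(1+\delta)}\big)\le c,
\]
which proves the lemma.\eop

\paragraph{Proof of Lemma \ref{th:delay}:}
Here, constants do not depend on $n$ or $u$, and $n$ is large. Note that $h$ is of the order $n^{-1/2}$, that $\mu:=\Lambda h$ is of the order $n^{1/2}$, and that $\mu h\to6\tau$.

\emph{Step 1: the function $q$.} Write $\Pi=1+\hat\pi_n$, where $\pi_n$ is a real function on $\Real_+$ and a linear combination of the $e^{-\lambda_jt}$, $j\ne0$. There are at most $n^2$ factors in $\Pi$, and $\re\lambda_j\ge\rho/n$. Hence $|\Pi(i\omega)-1|\le Cn^2/\jb{\omega}$ and $|\Pi'(i\omega)|\le Cn^3/\jb{\omega}^2$. Plancherel's theorem and the Cauchy--Schwarz inequality give
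\begin{equation}\label{eq:pin}
\|\pi_n\|_1\le Cn^3 .
\end{equation}
Put $q:=w+\pi_n(-\,\cdot)*w$. Since $|\Pi(i\omega)|=1$, we have $w=q+\pi_n*q$. For $t<0$, the value $q(t)=\int_0^\infty\pi_n(s-t)w(s)\dr s$ is a linear combination of the numbers $\hat w(\lambda_j)$, $j\ne0$, so it vanishes. Thus $\hat w=\Pi\hat q$, and
\begin{equation}\label{eq:qcrude}
|\hat q(s)|\le Cn^3\quad\text{for }\re s\ge1 .
\end{equation}

\emph{Step 2: a Dirichlet series.} Let $v_k:=e^{\alpha t_k}(u_k-u_{k-1})$, with $u_{-1}:=0$. Since $|w|\le1$, integrating $\dot w=e^{\alpha t}u$ over a length $h$ on either side of $t_k$ shows that $|v_k|\le C/h$. We have
\[
V(s):=\sum_kv_ke^{-st_k}=s(s-\alpha)\hat w(s),\qquad\re s>0 .
\]
Ingham's inequality \cite{ing} states that for every $a>\pi$ there is a constant $C_a$ such that
\[
\sum_k|c_k|^2\le C_a\int_{-a}^a\Big|\sum_kc_ke^{-i\omega\vartheta_k}\Big|^2\dr\omega
\]
for all absolutely summable $(c_k)$ and all real $\vartheta_k$ with $\vartheta_{k+1}-\vartheta_k\ge1$. We use the variable $z=hs=y+i\omega$ with $y\ge h$, and take $\vartheta_k=t_k/h\ge k$ and $c_k=v_ke^{-y\vartheta_k}$. Then $\sum_{k\ge n^2}|c_k|\le e^{-n}$. Applying the Cauchy--Schwarz inequality to the other terms, we find
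\begin{equation}\label{eq:ingham}
\sup_{\omega\in\Real}\Big|V\Big(\frac{y+i\omega}h\Big)\Big|\le Cn\max_{|\omega|\le a}\Big|V\Big(\frac{y+i\omega}h\Big)\Big|+e^{-n} .
\end{equation}

\emph{Step 3: a maximum principle.} Fix $\tau_2\in(\tau_1,\tau)$. Choose $\pi<a<a_1\le4$ and $\varepsilon\in(0,1]$ such that $6\tau\big(\pi^2/(6a_1^2)-\varepsilon\big)>\tau_2$. Let $Y:=4/\varepsilon$ and $\Rcal:=\{y+i\omega\mid h\le y\le Y,\ |\omega|\le a_1\}$. On $\Rcal$, consider the harmonic functions
\begin{align*}
H(z)&:=\frac\pi{a_1}\re\coth\frac{\pi z}{2a_1}=\frac\pi{a_1}\,\frac{\sinh(\pi y/a_1)}{\cosh(\pi y/a_1)-\cos(\pi\omega/a_1)},\\
D(z)&:=H(z)-\re\frac2z=\sum_{l\ne0}\re\frac2{z-2ia_1l},\\
Q(z)&:=\re\Big(z-\frac{z^2}{2Y}\Big)=y-\frac{y^2}{2Y}+\frac{\omega^2}{2Y} .
\end{align*}
They satisfy $0\le D\le Cy$ and $Q\ge0$. Moreover, $H(z)\ge H(y+ia_1)$ and $H(y+ia_1)\le\min\{y/2,1\}$. The function
\[
U(z):=\log\Big|\frac{V(z/h)}{\Pi(z/h)}\Big|+\mu D(z)-\mu\varepsilon Q(z)
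\]
is subharmonic near $\Rcal$, because $V/\Pi=s(s-\alpha)\hat q$ is analytic. We may assume that $V\not\equiv0$. The maximum $U^*$ of $U$ over $\Rcal$ is then finite and is attained on the boundary. We claim that $U^*\le C\log n$.

By \eqref{eq:qcrude}, the first term of $U$ is at most $C\log n$ on $\Rcal$. For $y=h$, we have $\mu D\le C\mu h\le C$. For $y=Y$, we have $D\le H\le2\le\varepsilon Q$. Hence $U\le C\log n$ on the two vertical sides.

For the horizontal sides, let $\Theta(z):=\mu D(z)-\log|\Pi(z/h)|$. The identity
\[
-\log|\Pi(s)|=-\frac12\sum_{j\ne0}\log\Big(1-\frac{4\re s\,\re\lambda_j}{|s+\overline{\lambda_j}|^2}\Big)
\]
has two consequences. For $|z|\ge1$, it gives $-\log|\Pi(z/h)|=(1+O(h))\mu\re(2/z)$, so that $\Theta=\mu H+O(1)$. For $|z|\le1$, it gives $\Theta\ge2\mu y/(|z|+h)^2\ge\mu y/2$. In both cases,
\[
\Theta(y+i\omega)\ge\mu H(y+ia_1)-C\ge\Theta(y\pm ia_1)-C .
\]
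Since $U=\log|V|+\Theta-\mu\varepsilon Q$, we obtain, for $|\omega|\le a$,
\[
\log\Big|V\Big(\frac{y+i\omega}h\Big)\Big|\le U^*-\Theta(y\pm ia_1)+\mu\varepsilon Q(y+ia)+C .
\]
Substituting this into \eqref{eq:ingham} yields
\[
U(y\pm ia_1)\le\max\Big\{U^*+C\log n-\mu\varepsilon\frac{a_1^2-a^2}{2Y},\ -n+C\mu\Big\}\le\max\{U^*-1,\,0\},
\]
because $\mu$ is of the order $n^{1/2}$. If the maximum is attained on a horizontal side, then $U^*\le0$. This proves the claim.

Now let $\re s\ge2$ and $|s|\le n^{1/5}$. Then $z=hs\in\Rcal$, $\mu|z|^2=o(1)$ and $|s(s-\alpha)|\ge1$. Near the origin, $D-\varepsilon Q=\big(\pi^2/(6a_1^2)-\varepsilon\big)y+O(|z|^2)$, and $\mu y=\mu h\re s$. The claim therefore gives
\begin{equation}\label{eq:qfine}
|\hat q(s)|\le n^Ce^{-\tau_2\re s}\quad\text{for }\re s\ge2,\ |s|\le n^{1/5} .
\end{equation}

\emph{Step 4: returning to the time domain.} Write $(\varphi*q)(t)=\frac1{2\pi i}\int e^{st}\hat\varphi(s)\hat q(s)\dr s$ along the line $\re s=R\log n$, where $R$ is a constant. On this line, $|\hat\varphi(s)|\le\min\{1,C_j|s|^{-j}\}$ for every $j$. Let $t\le\tau_1$. By \eqref{eq:qfine}, the part with $|s|\le n^{1/5}$ contributes at most $n^{C+1-R(\tau_2-\tau_1)}$, where $C$ does not depend on $R$. By \eqref{eq:qcrude}, the rest contributes $O(n^{3+R\tau_1-(j-1)/5})$. Choosing first $R$ and then $j$ large makes both terms $O(n^{-\ell})$.\eop

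\paragraph{Proof of Theorem \ref{th:main}:}
\emph{Upper bound.} Fix $\delta$ and $\nu$, and apply Lemma~\ref{th:convert} with $r:=2(1+\delta)\log c$, so that $rh^2$ is bounded. For small $h$ and $|s|\le\Omega/4$, expanding \eqref{eq:W} and using $\sum_{l\ge1}l^{-2}=\pi^2/6$ gives
\[
W(s)=W'(0)s+O(h^4|s|^3),\qquad W'(0)=\frac2\pi\int_0^\infty\frac{\Psi(y)}{y^2}\dr y=(1+o(1))\frac{h^2}{12\pi}\int\psi .
\]
Thus $rW'(0)$ converges to a number $\tau_\delta$ with $0<\tau_\delta\le(1+\delta)(1+3\delta)\gamma/(3\pi)$, and
\[
G(s)\to G_\infty(s):=(1+s/\nu)^{-10}e^{-\tau_\delta s}
\]
locally uniformly on $\re s>-\nu$, together with all derivatives.

For $|\omega|\le\Omega/8$, Cauchy's estimates show that $r|W'(i\omega)|+r|W''(i\omega)|$ is bounded. For $|\omega|\ge\Omega/8$, we have $r^2=O(h^{-4})=O(\omega^4)$. In both ranges, $[K(i\,\cdot)](\omega)=O(\jb{\omega}^{-5})$ uniformly. Hence $J$ is bounded, and $\int[(G-G_\infty)(i\,\cdot)]\dr\omega\to0$ by dominated convergence. The kernel of $G_\infty$ is a shifted gamma density, so \eqref{eq:F} gives $\|g\|_1\to1$.

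Furthermore, $\Gamma$ is bounded. By Cauchy's formula, uniformly over all plants,
\[
\Gamma_A\le\big\|(I+\Ab/\nu)^{10}e^{\tau_\delta\Ab}\big\|+o(1)\le(1+1/\nu)^{10}e^{\tau_\delta}+o(1).
\]
In particular, $\epsilon=O(r^2c^{-\delta})\to0$. Lemma~\ref{th:convert} now gives $\limsup L_\per\le(1+1/\nu)^{10}e^{\tau_\delta}$. Letting $\nu\to\infty$ and $\delta\to0$, we obtain $\limsup L_\per\le e^{\gamma/(3\pi)}$.

\emph{Lower bound.} Suppose that $L_\dw(c,h)<L$ along a subsequence, for some fixed $L$. Fix $\rho$ and $\delta$, and consider the plant \eqref{eq:worst} with $\xi_0(0)=-1$ and all other initial values zero. By Lemma~\ref{th:plant}, some input with dwell time $h$ keeps the weighted state below $Lc$. Divide this trajectory by $Lc$. In view of \eqref{eq:interp}, the resulting $w$ satisfies the hypotheses of Lemma~\ref{th:delay}, and
\begin{equation}\label{eq:what}
\hat w(\rho)=\frac1{(1+\delta)Lm_\star},\qquad\hat q(\rho)=\frac{\hat w(\rho)}{\Pi(\rho)}\ge\frac1{4L} .
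\end{equation}

We now advance $w$ in time to obtain a competitor in \eqref{eq:m}. Let $\varphi$ be a mollifier supported in $(0,\delta)$, and let $\tau_1\in(0,\tau)$. Split $(\varphi*q)(\cdot+\tau_1)=q_++q_-$ into its parts on $t\ge0$ and on $t<0$. The function $q_-$ is supported in $[-\tau_1,0]$, and $\|q_-\|_\infty=O(n^{-4})$ by Lemma~\ref{th:delay}. Define
\[
w_+:=q_++\pi_n*q_+=(\varphi*w)(\cdot+\tau_1)-q_--\pi_n*q_- .
\]
The first expression shows that $w_+$ is supported in $\Real_+$ and that $\hat w_+=\Pi\hat q_+$ vanishes at all $\lambda_j$, $j\ne0$. The second expression and \eqref{eq:pin} show that $\|w_+\|_\infty\le1+o(1)$. Finally, $\hat q_+(\rho)=e^{\rho\tau_1}\hat\varphi(\rho)\hat q(\rho)+o(1)$. By \eqref{eq:what}, this gives $\hat w_+(\rho)\ge(e^{\rho\tau_1-\delta}-o(1))\hat w(\rho)$. The definition of $m_\star$ then implies
\[
1+o(1)\ge\|w_+\|_\infty\ge m_\star\hat w_+(\rho)\ge\frac{e^{\rho\tau_1-\delta}-o(1)}{(1+\delta)L} .
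\]
Hence $L\ge e^{\rho\tau_1-\delta}/(1+\delta)$. Letting $\tau_1\to\tau$, $\rho\to1$ and $\delta\to0$ gives $L\ge e^{\gamma/(3\pi)}$. Since $L_\dw\le L_\per$, this proves \eqref{eq:limit}. Only single-input plants were used in the lower bound.

To obtain \eqref{eq:law}, take $h=\sqrt{\gamma/\log c}$ with $c$ large. If $\gamma<3\pi\log L$, then $L_\dw(c,h)<L$. If $\gamma>3\pi\log L$, then $L_\dw(c,h)>L$, and the same holds for all larger $h$ because $L_\dw$ is nondecreasing in $h$.\eop

\paragraph{Proof of Theorem \ref{th:aac}:}
In this proof, the state and the input are weighted by $e^{\alpha't}$, where $\alpha':=\alpha-\eta\in[0,1]$. The plant becomes $\dot x=A'x+b$, with $A':=\Ab-\eta I$ and $\|A'\|\le2$.

\emph{Part (i), Step 1: smooth trajectories.} Choose $\delta\in(0,\log2)$ with $e^\delta/(2-e^\delta)\le\sqrt L$, and a mollifier $\varphi$ supported in $(0,\delta)$. Given $\xi$, put $\xi':=\hat\varphi(\Ab)^{-1}\xi$, so that $\|\xi'\|\le\|\xi\|/(2-e^\delta)$. Let $(x,b)$ solve \eqref{eq:weighted} with $x(0)=\xi'$ and $\|x\|_\infty\le c\|\xi'\|$. The function
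\[
(\varphi*x)(t)+\int_t^\infty e^{\Ab(t-s)}\varphi(s)\dr s\;\xi'
\]
starts at $\xi$ and is bounded by $e^\delta c\|\xi'\|$. It solves \eqref{eq:weighted} with the smooth input $\varphi*b=\dot\varphi*x-\Ab(\varphi*x)-\varphi\xi'$. Multiplying both by $e^{-\eta t}$, we obtain a solution $(x_\xi,b_\xi)$ of $\dot x=A'x+b$ with $x_\xi(0)=\xi$. The input $b_\xi$ vanishes near $t=0$, and
\begin{equation}\label{eq:smooth}
\|x_\xi(t)\|\le\sqrt L\,ce^{-\eta t}\|\xi\|,\qquad\|b_\xi(t)\|+\|\dot b_\xi(t)\|\le C_Lce^{-\eta t}\|\xi\|,
\end{equation}
where $C_L\ge\sqrt L$ depends only on $L$.

\emph{Step 2: the noise-shaping filter.} Let $r:=\lceil\log(c/\eta)\rceil$ and $\kappa:=1/2600$, so that $h\le1/(1300r)$. Following the quadratic spacing of \cite{gun}, put $s_j:=j^2/(48r)$ for $j=1,\dots,r$. The weights of Lagrange extrapolation from these nodes to zero are
\[
\ell_j:=\prod_{k\ne j}\frac{s_k}{s_k-s_j}=2(-1)^{j-1}\prod_{k=1}^j\frac{r-k+1}{r+k},\qquad\text{so that}\quad|\ell_j|\le2e^{-j^2/(2r)} .
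\]
Let $T:=\sum_j\ell_js_j^{-1}\mathbf 1_{[s_j,2s_j]}$. Then $\int T=1$ and $\int t^kT(t)\dr t=0$ for $1\le k<r$. The total variation of $T$ is at most $\sum_j4/s_j\le316r$, and
\[
\int|T(t)|e^{6t}\dr t\le\sum_{j\ge1}2e^{-j^2/(4r)}\le4\sqrt r .
\]
Define $S:=I-\hat T(A')$, and $Z(t):=\int_t^\infty e^{A'(t-s)}T(s)\dr s$ for $t\ge0$. In the power series of $S$, all terms of degree below $r$ vanish. Since $\|A'\|\le2$, we get
\begin{equation}\label{eq:SZ}
\|S\|\le4\sqrt r\,3^{-r},\qquad\|Z\|_1\le2\sqrt r .
\end{equation}

\emph{Step 3: the controller.} The controller maintains a planned input $f$. On $[t_k,t_{k+1})$, it applies the held input $b(t):=e^{\alpha'(t-t_k)}f(t_k)$. With the hold error $d:=b-f$, we define
\[
f:=\sum_{k\ge0}b_{e_k}(\cdot-t_k)-T*d,\qquad e_0:=x(0),\qquad e_{k+1}:=S\int_{t_k}^{t_{k+1}}e^{A'(t_{k+1}-s)}d(s)\dr s .
\]
Since $T$ vanishes on $[0,h]$, these relations define $f$, $d$ and $e_k$ interval by interval. The function $f$ is locally Lipschitz and takes values in $\im B$, and $f(t_k)$ depends only on $x(0)$ and $t_0,\dots,t_k$. This is therefore a ZOH controller with look-ahead $0$. On $[t_k,t_{k+1})$, the state is
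\begin{equation}\label{eq:state}
x(t)=\sum_{j\le k}x_{e_j}(t-t_j)+(Z*d)(t)+S\int_{t_k}^te^{A'(t-s)}d(s)\dr s .
\end{equation}
Indeed, the right-hand side starts at $x(0)$ and is continuous by the choice of $e_{k+1}$. The derivative of $Z*d$ is $A'(Z*d)+(I-S)d-T*d$, so the total input is $f+d=b$.

\emph{Step 4: a small-gain estimate.} Let $\bar d<\infty$ be the supremum of $\|d\|$ on $[0,t_{k+1})$, for an arbitrary $k$, and let $t$ lie in this interval. For $1\le j\le k$, we have $\|e_j\|\le\|S\|e^{2h}(t_j-t_{j-1})\bar d$. By \eqref{eq:SZ} and $c/\eta\le e^r$,
\begin{equation}\label{eq:resid}
C_Lc\sum_{j\ge1,\ t_j\le t}e^{-\eta(t-t_j)}\|e_j\|\le\frac{2C_Lc\|S\|}\eta\,\bar d\le8C_L\sqrt r\,(e/3)^r\,\bar d\le\bar d
\end{equation}
once $c$, and hence $r$, is large in terms of $L$. Together with \eqref{eq:smooth} and the bounds on $T$, this gives $\|f\|+\|\dot f\|\le C_Lc\|x(0)\|+321r\bar d$ almost everywhere. Integrating $\dot f-\alpha'f$ over a hold interval, we obtain
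\[
\bar d\le2h\big(C_Lc\|x(0)\|+321r\bar d\big),\qquad\text{and hence}\qquad\bar d\le4hC_Lc\|x(0)\| .
\]
Now \eqref{eq:smooth}--\eqref{eq:resid} yield
\[
\|x(t)\|\le\sqrt L\,c\|x(0)\|+4\sqrt r\,\bar d\le\big(\sqrt L+C_L/\sqrt r\big)c\|x(0)\|\le Lc\|x(0)\|
\]
for large $c$. This proves (i).

\emph{Part (ii), Step 1: power series with many zeros.} Take the plant \eqref{eq:worst} with $\rho=\delta=\frac12$, and let $\Delta:=h/3$, which is small when $c$ is large. For $0\le j\le n$, the numbers $\lambda_j':=\lambda_j-\eta$ satisfy $\re\lambda_j'\ge\frac16$ and $|\lambda_j'|\le1$. Let $F(\zeta)=\sum_{l\ge0}F_l\zeta^l$ have bounded coefficients and vanish at the $n$ distinct points $e^{-\lambda_j'\Delta}$, $1\le j\le n$. We claim that, if $\kappa'$ is large enough,
\begin{equation}\label{eq:coef}
|F_l|\le\tfrac14\sup_{l'}|F_{l'}|\quad\text{for }0\le l\le3N .
\end{equation}
To see this, normalise the supremum to one. On the disc $|\zeta-\frac14|<\frac34$, we have $|1-\zeta|^2\le6(1-|\zeta|)$, and thus $|(1-\zeta)^2F(\zeta)|\le6$. The map $\zeta\mapsto(4\zeta-1)/3$ takes this disc to the unit disc. It takes the $n$ zeros to points of modulus at most $1-\Delta/5$, and the circle $|\zeta|=\frac14$ to points of modulus at most $\frac23$. On that circle, each of the corresponding Blaschke factors has squared modulus at most $1-\Delta/25$. Hence $|F|\le11e^{-n\Delta/50}$ there, and $|F_l|\le11\cdot4^le^{-n\Delta/50}$. Since $n\Delta\ge\kappa'N/30$ for large $c$, the claim follows.

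\emph{Step 2: comparing two schedules.} Suppose that a controller with look-ahead $N$ achieves a finite gain. Take $\xi_0(0)=1$ and all other initial values zero. For each admissible schedule, put $v_k:=e^{\alpha't_k}(u_k-u_{k-1})$, with $u_{-1}:=0$. Since $\dot w=-\eta w+e^{\alpha't}u$ and $w$ is uniformly bounded, the $v_k$ are uniformly bounded. As in \eqref{eq:interp}, boundedness of $\xi_j$ implies that
\begin{equation}\label{eq:dir}
\sum_kv_ke^{-st_k}=(s+\eta)(s-\alpha')\hat w(s)=0\quad\text{at }s=\lambda_j',\ 1\le j\le n .
\end{equation}
Let $M$ be the supremum of $|v_k|$ over all admissible schedules and all $k\ge1$.

Fix a schedule and $k\ge1$. Form a second schedule by switching the single interval $t_k-t_{k-1}$ from $2\Delta$ to $3\Delta$, or conversely. The time $t_k$ is not an execution instant of the second schedule. The two schedules share $t_0,\dots,t_{k-1}$, so they lead to the same $v_j$ for $j<k_0:=\max\{k-N,0\}$. The difference of the two series \eqref{eq:dir} is therefore $e^{-st_{k_0}}F(e^{-s\Delta})$, where $F$ is a power series as in Step 1. We have $|F_l|\le2M$ for $l\ge1$, and then also for $l=0$ by \eqref{eq:coef}. Moreover, $v_k=F_l$ for some $l\le3N$. So \eqref{eq:coef} gives $|v_k|\le M/2$.

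It follows that $M=0$, and then $v_0=0$ by \eqref{eq:dir}. Thus $u\equiv0$ and $w\equiv0$, so that $\xi_0(t)=e^{\lambda_0't}$ is unbounded. This contradiction proves (ii). The last statement of the theorem follows from (i) and (ii), since a larger $h$ admits more schedules and a larger $N$ admits more controllers.\eop

\paragraph{Proof of Theorem \ref{th:eclf}:}
For (i), apply Theorem~\ref{th:aac}(i) with $\eta/2$, $\sqrt L$ and $h:=\max\Hcal$, and put $\alpha':=\alpha-\eta/2$. In the original coordinates, let $\Kcal$ be the closed convex hull of all points $\pm e^{\alpha't_k}x(t_k)$ that this controller generates from $\|x(0)\|\le1$ under admissible schedules. The set $\Kcal$ contains the unit ball and is contained in the ball of radius $\sqrt L\,c$.

The controller chooses $u_k$ without knowing $t_{k+1}$. Each generating point $x$ therefore admits a single $b\in\im B$ such that
\[
e^{\alpha'\hbar}\Big(e^{A\hbar}x+\int_0^\hbar e^{As}\dr s\;b\Big)\in\Kcal\quad\text{for all }\hbar\in(0,h].
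\]
These vectors $b$ are bounded, since $\|A\|h\le2h<1$ makes $\int_0^he^{As}\dr s$ invertible. The property thus extends to all $x\in\Kcal$ by convexity and compactness. Taking $u$ to be the least-squares solution of $Bu=b$, we see that the gauge $V_0$ of $\Kcal$ is an eCLF for the rate $\alpha'$.

Approximating $\Kcal$ by a symmetric polytope, as in \cite{bla}, gives $V(x)=\|Px\|_\infty$ with $V_0\le V\le\vartheta V_0$, where $\vartheta:=\min\{\sqrt L,\,e^{\eta\min\Hcal/2}\}>1$. This $V$ is an eCLF for the rate $\alpha-\eta$ and the set $\Hcal$, and $\overline a/\underline a\le Lc$.

For (ii), an eCLF would define a controller with look-ahead $0$ that achieves the rate $\alpha-\eta$ at the execution instants of every schedule with intervals in $\{2h/3,h\}$. The bound $\|u\|\le\beta\|x\|$ extends this to all times with a finite gain. This contradicts Theorem~\ref{th:aac}(ii) with $N=1$.\eop

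\end{document}
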